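\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dir}{\mathtt{Dir}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DontPrintSemicolon

\title{The Query Complexity of Finding Stationary Points by Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many comparisons of function values does it take to find an $\epsilon$-stationary point of a non-convex function $f\colon\R^n\to\R$ with Lipschitz gradient and Hessian? We give an algorithm that outputs an $\epsilon$-second-order stationary point after $\widetilde O(\min\{n^2+n^{4/3}/\epsilon^{1.5},\,n/\epsilon^{1.75}\})$ comparisons. The previous bound was $\widetilde O(n^2/\epsilon^{1.5})$, for the weaker task of visiting such a point. We also prove a lower bound that matches ours up to logarithmic factors when $C\log n\le\epsilon^{-1.5}\le e^{c\sqrt n}$. It holds even for randomized algorithms that see exact function values. With a quantum comparison oracle, our algorithm makes $\widetilde O(\min\{n+n^{1/3}/\epsilon^{1.5},\,1/\epsilon^{1.75}\})$ queries, improving on $\widetilde O(n/\epsilon^{1.5})$.
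\end{abstract}

\section{Introduction}

Let $f\colon\R^n\to\R$ have $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, and let $x_0$ satisfy $f(x_0)-\inf f\le\Delta$. A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla f(x)\|\le\epsilon$. It is \emph{$\epsilon$-second-order stationary} if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_2\epsilon}$. The cost of finding such points depends on $n$ and on the two scale-free parameters
\[
N=\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad \kappa=\frac{L_1}{\sqrt{L_2\epsilon}}.
\]
We assume $n\ge2$ and $N,\kappa\ge1$. The notation $\widetilde O$ hides powers of $\log(n\kappa N)$.

When derivatives are available, this cost is well understood. With Hessians, $O(N)$ queries suffice~\cite{NP06}, and with gradients, $O(\sqrt\kappa N)$ suffice~\cite{LL23}. Both rates are optimal in high dimension~\cite{CDHS20,Zhou26,Zhang26,ZSS26}. In moderate dimension it pays to compute a Hessian occasionally and reuse it. Doikov, Chayti and Jaggi~\cite{DCJ23} obtained $O(n+\sqrt nN)$ gradient queries in this way, and Adil, Bullins, Sidford and Zhang~\cite{ABSZ25} improved this to $\widetilde O(n+n^{1/3}N)$. Wu et al.~\cite{Wu26} recently proved matching lower bounds for the underlying trade-off between gradients and Hessians, already in dimension $O(\log N)$.

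Less is known about scalar feedback. With exact function values, $O(n^2+n^{3/2}N)$ queries suffice~\cite{DG25,ZSS26}, and~\cite{ABSZ25} suggests the exponent $4/3$ via finite differences. Dorn et al.~\cite{Dorn26} proved tight exact-value lower bounds for convex quadratics. Xia and Yuan~\cite{XY26} proved an $\Omega(n/\epsilon^2)$ bound for stationarity in high dimension when only the gradient is assumed Lipschitz.

This paper concerns the still weaker \emph{comparison oracle}. Given $(x,y)$, it reports either $f(x)\ge f(y)$ or $f(x)\le f(y)$, and may give either answer at a tie. The stochastic three-point method~\cite{BGR20} visits an $\epsilon$-stationary point within $O(nL_1\Delta/\epsilon^2)=O(n\kappa N)$ comparisons. Wang, Zhang, Tao, Zhang and Li~\cite{WZTZL26} gave the bounds $\widetilde O(n^2N)$ for classical and $\widetilde O(nN)$ for quantum comparisons, for producing a list that contains an $\epsilon$-second-order stationary point. They asked for a better trade-off between $n$ and $\epsilon$, for a comparison analogue of the $n^{3/2}$ bound, and for matching lower bounds.

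\paragraph{Our results.}
We answer these three questions. Put
\[
\mathcal T=\min\big\{n+n^{1/3}N,\ \sqrt\kappa N\big\}
=\min\Big\{n+\frac{n^{1/3}\Delta\sqrt{L_2}}{\epsilon^{3/2}},\ \frac{\Delta L_1^{1/2}L_2^{1/4}}{\epsilon^{7/4}}\Big\}.
\]

\begin{theorem}[Informal; see Theorem~\ref{thm:upper}]\label{thm:i1}
There is an algorithm that makes $\widetilde O(n\mathcal T)$ comparisons and outputs a single point that is $\epsilon$-second-order stationary with probability at least $2/3$. In particular, $\widetilde O(n^2+n^{4/3}\Delta\sqrt{L_2}/\epsilon^{1.5})$ comparisons suffice.
\end{theorem}

Up to logarithms, this is never worse than either earlier bound. It saves a factor of at least $n^{2/3}$ over~\cite{WZTZL26} once $N\ge n^{2/3}$. No further polynomial saving is possible.

\begin{theorem}[Informal; see Theorem~\ref{thm:lower}]\label{thm:i2}
Let $\kappa\ge C$ and $C\log n\le N\le e^{c\sqrt n}$, where $C,c>0$ are absolute constants. Every randomized algorithm needs $\Omega(n\mathcal T)$ queries to visit an $\epsilon$-stationary point, even if each query returns the exact value of $f$.
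\end{theorem}

In this range, comparisons and exact values therefore have the same complexity $\widetilde\Theta(n\mathcal T)$. Lower bounds for gradient queries, such as~\cite{Wu26}, cannot exceed $\widetilde O(\mathcal T)$, so Theorem~\ref{thm:i2} is larger by a factor of $n$. Quantum queries remove that factor.

\begin{theorem}[Informal; see Theorem~\ref{thm:upper}]\label{thm:i3}
The guarantee of Theorem~\ref{thm:i1} can be achieved with $\widetilde O(\mathcal T)$ queries to a quantum comparison oracle.
\end{theorem}

\paragraph{Techniques.}
Write $g$ and $H$ for the gradient and Hessian at a point. For strictly increasing $\varphi$, the function $\varphi\circ f$ has the same comparison oracle as $f$, and its Hessian is $\varphi'H+\varphi''gg^\top$. So comparisons reveal neither the scale of $H$ nor its curvature along $g$. In particular they do not determine $H/\|H\|$, and we do not use the Hessian subroutines of~\cite{WZTZL26}. We measure $PH/\|g\|$ instead, where $P$ projects onto the tangent space of the level set. This determines the \emph{direction} of a regularized Newton step, and a bisection finds its length.

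We measure the whole tangential Hessian once every $m$ steps and use it as a preconditioner in between. By then its scale and tangent space are out of date, but two fresh products repair both. A step then costs $\widetilde O(n/m+\sqrt m)$ products on average, which is $\widetilde O(n^{1/3})$ for $m=n^{2/3}$. This balance is due to Adil et al.~\cite{ABSZ25}. Preconditioning by a nearby Hessian appears in~\cite{ZX15}, and alternating Newton steps with negative curvature search appears in~\cite{ROW20}. Our contribution is to make these ideas work with level sets alone.

The hard instance forces an algorithm to solve $\Theta(N)$ linear systems in sequence. Each matrix has condition number $O(n^2/m^2)$ and serves $m$ systems. Since the Hessian is Lipschitz, replacing a matrix uses up about $n^2/m^2$ units of the gap, which is affordable when $m\ge n^{2/3}$. We show that a system costs $\Omega(n^2/m)$ values even when the exact solutions of the earlier systems are given away. The use of Wishart matrices goes back to~\cite{BHSW20}, and Dorn et al.~\cite{Dorn26} analyzed their posteriors on affine slices to bound the cost of one system. Reusing a matrix needs a bound for many systems with exponentially small success probability. We get one by dilating the slice.

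The systems are chained by a binary recursion that reuses coordinates. Hiding stages behind random directions follows~\cite{CDHS20}. Delayed right-hand sides appear in~\cite{ZSS26}, and stage-by-stage simulation of scalar queries appears in~\cite{XY26,Dorn26}. Hard instances in low dimension whose smoothness does not deteriorate with their depth were obtained earlier by Wu et al.~\cite{Wu26}.

\paragraph{Open questions.}
\begin{itemize}
\item Is Theorem~\ref{thm:i3} optimal? We prove no quantum lower bound.
\item What is the complexity when $N>e^{c\sqrt n}$, and which logarithmic factors are necessary?
\item Our algorithm compares very close points. What can be done when such comparisons are noisy?
\end{itemize}

\section{Preliminaries}

\paragraph{Basic notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. At the current point $x$ we put $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\gamma=\|g\|$. A scalar added to a matrix stands for that multiple of the identity. Only queries are counted. Algorithms are Borel measurable, use exact arithmetic, and have a worst-case query budget.

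\paragraph{Normalization.}
Replacing $f$ by $\sqrt{L_2}\,\epsilon^{-3/2}f(x_0+\sqrt{\epsilon/L_2}\,x)$ reduces the problem to $\epsilon=1$ on the class
\[
\mathcal F(n,\kappa,N)=\{f\colon\R^n\to\R\ :\ \|\nabla^2f\|\le\kappa,\ \ \nabla^2f\text{ is $1$-Lipschitz},\ \ f(0)-\inf f\le N\}.
\]
We work in this class from now on.

\paragraph{Quantum notation.}
The quantum comparison oracle is the unitary $|x\rangle|y\rangle|b\rangle\mapsto|x\rangle|y\rangle|b\oplus\one\{f(x)>f(y)\}\rangle$. We query it in superposition only inside Lemma~\ref{lem:dir}.

\paragraph{Gradient directions from comparisons.}
By Taylor's theorem, comparing $f(x+hv)$ with $f(x)$ for $h>0$ is an approximate sign test:
\begin{equation}\label{eq:sign}
\begin{aligned}
f(x+hv)\ge f(x)&\ \Longrightarrow\ \ip gv\ge-\kappa h\|v\|^2/2,\\
f(x+hv)\le f(x)&\ \Longrightarrow\ \ip gv\le\kappa h\|v\|^2/2.
\end{aligned}
\end{equation}
We call the two outcomes \emph{positive} and \emph{negative}. They give the following known primitive; see Appendix~\ref{app:dir}.

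\begin{lemma}[\cite{KNT21,Tao26}]\label{lem:dir}
Given $x$, a positive lower bound on $\gamma$, and $\alpha\in(0,1)$, a unit vector within distance $\alpha$ of $g/\gamma$ can be computed deterministically with $O(n\log(n/\alpha))$ comparisons. It can be computed with failure probability $p\le1/3$ using $O(\log(n/\alpha)\log(1/p))$ quantum comparisons.
\end{lemma}

In Sections~\ref{sec:hv}--\ref{sec:upper} we fix a sufficiently large absolute constant $C_Z$ and set
\[
r=1/20,\qquad Z=C_Z\,n\kappa N,\qquad \eta=Z^{-8},\qquad h=Z^{-16}.
\]
A point is \emph{regular} if $Z^{-4}\le\gamma\le Z$. Let $\Dir$ be the routine of Lemma~\ref{lem:dir} with lower bound $Z^{-4}/2$, precision $h^2$ and $p=Z^{-3}$. It returns some unit vector within its budget even if the lower bound is false. We ignore its failures until the final union bound.

\section{Tangential Hessian-Vector Products by Comparisons}\label{sec:hv}

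Algorithm~\ref{alg:model} takes finite differences of gradient directions. It symmetrizes its answers as it goes, so that they are \emph{exact} products with one matrix close to the true one. This spares us a stability analysis of the iterative solver in Section~\ref{sec:reuse}.

\begin{algorithm}[ht]
\caption{\texttt{TangentModel}$(x)$}\label{alg:model}
$\nu\gets\Dir(x)$ and $P\gets I-\nu\nu^\top$. For a unit vector $q$, write $a(q)=P\,\Dir(x+hq)/h$.\;
Output $\nu$ and $\hat b=a(\nu)$. Start an empty orthonormal list $q_1,q_2,\dots$ in $\nu^\perp$.\;
\ForEach{request $v\in\nu^\perp$}{
\If{$v$ is outside the span of the current list $q_1,\dots,q_{j-1}$}{
Obtain $q_j$ from $v$ by Gram--Schmidt, and compute and store $a(q_j)$.\;
$\hat Tq_j\gets a(q_j)+\sum_{1\le i<j}\big(\ip{a(q_i)}{q_j}-\ip{a(q_j)}{q_i}\big)q_i$.\label{l:sym}\;}
Answer $\hat Tv$, computed by linearity.\;}
\end{algorithm}

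\begin{theorem}\label{thm:model}
Algorithm~\ref{alg:model} calls $\Dir$ twice, and at most once more per request. If $x$ is regular, then $\|\gamma\nu-g\|\le\eta$, and for every adaptive sequence of requests there is a symmetric $\tilde H$ with $\|\tilde H-H\|\le\eta$ such that $\hat b=P\tilde H\nu/\gamma$ and every answer is an exact product with $\hat T=P\tilde HP/\gamma$.
\end{theorem}

\begin{proof}
We have $\|Pg\|\le\|\gamma\nu-g\|\le\gamma h^2\le\eta$. For a unit vector $q$, put $\gamma'=\|\nabla f(x+hq)\|$. Then $|\gamma'-\gamma|\le\kappa h\le\gamma/2$ and $\|\nabla f(x+hq)-g-hHq\|\le h^2/2$. Hence
\[
\|\gamma'a(q)-PHq\|\le(\gamma+\tfrac12+\gamma')h\le4Zh.
\]
In particular $\|a(q)\|\le2\kappa/\gamma'\le4\kappa Z^4$, and so $\|\gamma a(q)-PHq\|\le4Zh+4\kappa^2Z^4h\le Z^{-10}$.

Let $q_1,\dots,q_s$ be the final list, put $q_0=\nu$, and complete these vectors to an orthonormal basis. In this basis set $\tilde H_{ij}=\tilde H_{ji}=\gamma\ip{q_i}{a(q_j)}$ for $0\le j\le s$ and $i\ge\max\{j,1\}$. Copy the other entries from $H$. Then $\|\tilde H-H\|_F\le\sqrt{2n}\,Z^{-10}\le\eta$. By construction $P\tilde H\nu=\gamma\hat b$, and $P\tilde Hq_j/\gamma$ is the vector in Line~\ref{l:sym}.
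\end{proof}

We write $T=\gamma\hat T$ and $b=\gamma\hat b$, and regard $T$ as an operator on $\nu^\perp$.

\section{Reusing a Hessian Estimate of Unknown Scale}\label{sec:reuse}

Throughout this section $x$ is regular. We first turn an old tangential Hessian into an approximation of $\hat T$, and then use it as a preconditioner.

\subsection{Recalibration}

\begin{algorithm}[ht]
\caption{\texttt{Recalibrate}$(\nu_0,B_0)$}\label{alg:recal}
Let $\Pi$ project onto $\{\nu,\nu_0\}^\perp$, and put $B_1=\Pi B_0\Pi$.\;
If $B_1=0$, set $\hat\rho=0$. Otherwise take a unit eigenvector $e$ of $B_1$ with $|e^\top B_1e|=\|B_1\|$, and set $\hat\rho=e^\top\hat Te/e^\top B_1e$.\;
\Return $\hat B=\hat\rho B_1+(\hat T-\Pi\hat T\Pi)$.\;
\end{algorithm}

\begin{theorem}\label{thm:recal}
Let $\nu_0$ be a unit vector and $P_0=I-\nu_0\nu_0^\top$. Let $B_0$ be symmetric with $\|P_0HP_0-\rho B_0\|\le\sigma$ for some unknown $\rho\in\R$. Algorithm~\ref{alg:recal} makes at most two requests, and $\|\gamma\hat B-T\|\le2(\sigma+\eta)$.
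\end{theorem}

\begin{proof}
The matrix $P-\Pi$ is either zero or $qq^\top$ for a unit vector $q$, so the one product $\hat Tq$ determines $\hat T-\Pi\hat T\Pi$. Compressing the hypothesis by $\Pi$ gives $\|\Pi T\Pi-\rho B_1\|\le\sigma+\eta$. Evaluating this quadratic form at $e$ gives $|\gamma\hat\rho-\rho|\,\|B_1\|\le\sigma+\eta$, which is also trivially true if $B_1=0$. The claim follows since $\gamma\hat B-T=\gamma\hat\rho B_1-\Pi T\Pi$.
\end{proof}

\subsection{A Newton direction or negative curvature}

Let $4\le\Lambda\le Z$ and $\mu=1/(10\Lambda)$. With $\mathsf T_s$ the Chebyshev polynomial of degree $s$, put
\[
p(t)=\mathsf T_s\Big(\frac{1+\mu-2t}{1-\mu}\Big)\Big/\mathsf T_s\Big(\frac{1+\mu}{1-\mu}\Big),\qquad \pi(t)=\frac{1-p(t)}t.
\]
Then $\pi$ is a polynomial and $p\ge1$ on $(-\infty,0]$. The denominator of $p$ is at least $\frac12(1+\sqrt\mu)^s$, so we can choose $s=O(\sqrt\Lambda\log Z)$ with $|p|\le\eta$ on $[\mu,1]$. All operators in Algorithm~\ref{alg:solve} act on $\nu^\perp$.

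\begin{algorithm}[ht]
\caption{\texttt{PrecondSolve}$(\hat B,\ell,\Lambda)$}\label{alg:solve}
\lIf{$\lambda_{\min}(\hat B)<-2\Lambda\ell$}{\Return a unit bottom eigenvector $v$ of $\hat B$, and $w=0$}
$G\gets\hat B+3\Lambda\ell$. Write $M_\theta=G^{-1/2}(\hat T+\theta\ell)G^{-1/2}$.\;
Draw $\xi$ uniformly from the unit ball of $\nu^\perp$, and put $y=p(M_2)\xi$.\;
$v\gets G^{-1/2}y/\|G^{-1/2}y\|$ (any unit vector in $\nu^\perp$ if $y=0$).\;
\Return $v$ and $w=G^{-1/2}\pi(M_5)G^{-1/2}\hat b$.\;
\end{algorithm}

\begin{theorem}\label{thm:solve}
Algorithm~\ref{alg:solve} makes $O(\sqrt\Lambda\log Z)$ requests. Suppose that $\lambda:=\gamma\ell\in[r,2r]$ and $\|\gamma\hat B-T\|\le\Lambda r$. Outside an event of probability $Z^{-3}$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $v^\top Tv\le-\lambda$;
\item[(ii)] $T\succeq-4\lambda$ and $\|(T+5\lambda)w-b\|\le Z^{-6}$.
\end{enumerate}
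\end{theorem}

\begin{proof}
A product with $M_\theta$ costs one request, which gives the count. The output does not change when $\hat T,\hat b,\hat B,\ell$ are all multiplied by $\gamma$, so we analyze the algorithm in those units. If it returns in the first line, then $v^\top Tv\le-\Lambda\lambda$ and (i) holds. Otherwise
\[
G\succeq\Lambda\lambda,\qquad T+2\Lambda\lambda\preceq G\preceq T+4\Lambda\lambda.
\]
Thus $M_\theta\preceq I$ for $\theta\in\{2,5\}$. Also, for every nonzero $z$,
\begin{equation}\label{eq:gap}
z^\top(T+\theta\lambda)z\ge\lambda\|z\|^2\quad\Longrightarrow\quad z^\top(T+\theta\lambda)z\ge\frac{z^\top Gz}{1+4\Lambda}>2\mu\,z^\top Gz.
\end{equation}

Suppose $T\succeq-4\lambda$. By~\eqref{eq:gap}, the spectrum of $M_5$ lies in $[\mu,1]$. The residual is
\[
b-(T+5\lambda)w=G^{1/2}p(M_5)G^{-1/2}b.
\]
Since $\|T\|,\|b\|\le2\kappa$, the condition number of $G$ is at most $14\kappa$, and the residual has norm at most $2\kappa\sqrt{14\kappa}\,\eta\le Z^{-6}$. This is (ii).

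Suppose instead that $z^\top Tz<-4\lambda$ for some unit $z\in\nu^\perp$. The matrix $T$ may depend on $\xi$, so consider $M^\circ=G^{-1/2}(PHP+2\lambda)G^{-1/2}$, which is fixed before $\xi$ is drawn. Let $e$ be a unit bottom eigenvector of $M^\circ$. By Lemma~\ref{lem:ball}, $|\ip e\xi|\ge Z^{-4}$ outside an event of probability $Z^{-3}$.

We have $z^\top(H+2\lambda)z\le-\lambda$ and $z^\top Gz\le4\Lambda\lambda$, so the eigenvalue $-\alpha$ of $e$ satisfies $\alpha\ge1/(4\Lambda)$. Moreover $\|(M_2+\alpha)e\|\le\|M_2-M^\circ\|\le\eta/(\Lambda\lambda)$. Hence the component of $e$ in the positive eigenspaces of $M_2$ has norm at most $4\eta/\lambda$. The component of $\xi$ in the remaining eigenspaces therefore has norm at least $Z^{-4}-4\eta/\lambda\ge Z^{-4}/2$. As $p\ge1$ there, $\|y\|\ge Z^{-4}/2$. Splitting the spectrum of $M_2$ at $\mu$ gives
\[
y^\top M_2y\le\mu\|y\|^2+\eta^2\le2\mu\|y\|^2.
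\]
Applying~\eqref{eq:gap} to $G^{-1/2}y$ yields $v^\top(T+2\lambda)v<\lambda$, which is (i).
\end{proof}

\section{Finding Stationary Points}\label{sec:upper}

The norm $\gamma$ is unknown, so Algorithm~\ref{alg:main} tries every scale $\ell$. It has two modes. The \emph{lazy} mode uses $m=\lceil n^{2/3}\rceil$ and $\Lambda=8m$. The \emph{plain} mode uses $\hat B=0$ and $\Lambda=40\kappa$. We run the lazy mode if $\mathcal T=n+n^{1/3}N$, and the plain mode otherwise. To \emph{test} a point $z$ means to compare $f(z+r^2\nu/\kappa)$ with $f(z)$, as in~\eqref{eq:sign}.

\begin{algorithm}[ht]
\caption{\texttt{LevelSetNewton}}\label{alg:main}
$x_0\gets0$ and $J\gets\lceil40(N+1)/r^3\rceil$.\;
\For{$t=0,\dots,J-1$}{
$x\gets x_t+Z^{-2}\xi$ with $\xi$ uniform in the unit ball. Start \texttt{TangentModel}$(x)$.\;
\If{the mode is lazy}{
\lIf{$m$ divides $t$}{store $\nu_0\gets\nu$ and $B_0\gets\hat T$, using $n-1$ requests}
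$\hat B\gets\texttt{Recalibrate}(\nu_0,B_0)$.\;}
Propose $x$ with score $1$.\;
\ForEach{power of two $\ell\in[Z^{-2},Z^4]$}{
$(v_\ell,w_\ell)\gets\texttt{PrecondSolve}(\hat B,\ell,\Lambda)$ and $u_\ell\gets(w_\ell-\nu)/\|w_\ell-\nu\|$.\;
\If{$x+ru_\ell$ tests negative}{
Bisect $[0,r]$ down to length at most $r^2/\kappa$: the midpoint $s$ replaces the right end if $x+su_\ell$ tests negative, and the left end otherwise.\;
With $s$ the final right end, propose $x+su_\ell$ with score $s\|\hat Tw_\ell-\hat b\|/\|w_\ell-\nu\|$.\;}}
$x_{t+1}\gets$ a point of least value among $x$ and all $x+rv_\ell$, $x+ru_\ell$.\;
$\hat x_t\gets$ a proposal of this iteration with least score.\;}
\Return $\hat x_t$ for a uniformly random $t\in\{0,\dots,J-1\}$.\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $f\in\mathcal F(n,\kappa,N)$, with probability at least $2/3$ the output $\hat x$ of Algorithm~\ref{alg:main} satisfies $\|\nabla f(\hat x)\|\le1$ and $\nabla^2f(\hat x)\succeq-I$. The algorithm makes $O(n\mathcal T\log^3Z)$ classical comparisons, or $O(\mathcal T\log^4Z)$ quantum comparisons.
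\end{theorem}

Call iteration $t$ \emph{stalled} if $f(x_{t+1})>f(x)-r^3/4$. The algorithm cannot tell which iterations stall. However, most of them do, and we show that each of these selects a stationary point.

\subsection{Descent or stationarity}

\begin{lemma}\label{lem:step}
Let $x$ be regular. Suppose that (i) or (ii) of Theorem~\ref{thm:solve} holds for some $\ell$ with $\lambda=\gamma\ell\in[r,2r]$. If the iteration stalls, then $\|\nabla f(\hat x_t)\|\le1$ and $\nabla^2f(\hat x_t)\succeq-I$.
\end{lemma}

\begin{proof}
For symmetric $H'$ with $\|H'-H\|\le Z^{-5}$ and for $\|z\|\le r$, Taylor's theorem and $\|\gamma\nu-g\|\le\eta$ give
\begin{equation}\label{eq:taylor}
f(x+z)-f(x)\le\gamma\ip\nu z+\tfrac12z^\top H'z+\tfrac14r^3,\qquad
\|\nabla f(x+z)-\gamma\nu-H'z\|\le r^2.
\end{equation}
Drop the subscript $\ell$. Under (i), taking $H'=\tilde H$ and $z=rv\perp\nu$ gives a decrease of $r^3/4$. As the iteration stalls, (ii) must hold.

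Put $e=(T+5\lambda)w-b$ and $H'=\tilde H+e\nu^\top+\nu e^\top$. Then $\|H'-H\|\le Z^{-5}$ and $P(H'+5\lambda)(w-\nu)=0$. Hence $(H'+5\lambda)u=\theta\nu$ for some scalar $\theta$. Since $\ip\nu u=-1/\|w-\nu\|$, \eqref{eq:taylor} gives
\[
f(x+ru)-f(x)\le-\frac{r(2\gamma+r\theta)}{2\|w-\nu\|}-\frac52\lambda r^2+\frac14r^3.
\]
Stalling therefore forces
\begin{equation}\label{eq:theta}
2\gamma+r\theta<0.
\end{equation}

\emph{The Hessian.} By~\eqref{eq:theta}, $u^\top(H'+5\lambda)u=\theta\ip\nu u>0$. The form $H'+5\lambda$ is positive on $\nu^\perp$ by (ii), and $u$ is orthogonal to $\nu^\perp$ in this form. So $H'\succeq-5\lambda\succeq-10r$. Thus $\nabla^2f\succeq-12r\succeq-I$ at all points within distance $r$ of $x$, including $\hat x_t$.

\emph{The gradient.} We claim that every proposal, from any scale $\ell'$, has gradient norm at most $\gamma\cdot\text{score}+3r^2$. This is clear for $x$. For another proposal $x+su_{\ell'}$, consider the $\kappa$-Lipschitz function $s\mapsto\ip{\nabla f(x+su_{\ell'})}\nu$. It is nonnegative at $0$. By~\eqref{eq:sign}, it stays at least $-r^2/2$ at the left end of the bisection interval and at most $r^2/2$ at the right end. So its absolute value at the proposal is at most $2r^2$. By~\eqref{eq:taylor}, the tangential part of the gradient has norm at most $s\|P\tilde Hu_{\ell'}\|+r^2=\gamma\cdot\text{score}+r^2$. This proves the claim.

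It remains to find one proposal with $\gamma\cdot\text{score}\le1/2$. If $\gamma\le1/2$, take $x$. Otherwise, \eqref{eq:taylor} and~\eqref{eq:theta} give
\[
\ip{\nabla f(x+ru)}\nu\le\gamma+r\theta+5\lambda r+r^2<-\gamma+11r^2<-r^2/2.
\]
So $x+ru$ tests negative and the scale $\ell$ makes a proposal. It has $\gamma\cdot\text{score}\le r\|e-5\lambda w\|/\|w-\nu\|\le11r^2<1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Wherever $f\le f(0)+1$, smoothness gives $\|\nabla f\|\le\sqrt{2\kappa(N+1)}\le Z$. From such a point, a perturbation raises $f$ by at most $Z^{-2}\sqrt{2\kappa(N+1)}+\kappa Z^{-4}/2\le1/J$, and nothing else raises $f$. By induction, $f\le f(0)+1$ at all points $x_t$ and $x$. Hence at most $4(N+1)/r^3\le J/10$ iterations fail to stall.

Call $x$ \emph{flat} if $\gamma<Z^{-4}$ and $\|H\|\le r$. Every point within distance $r$ of a flat point satisfies the conclusion of the theorem, so in that case $\hat x_t$ does. If $\|\nabla^2f(x_t)\|\le r/2$, then $x$ is regular or flat. Otherwise $\nabla^2f(x_t)$ has a unit eigenvector $e$ whose eigenvalue $\alpha$ has $|\alpha|>r/2$, and
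\[
\big|\ip ge-\ip{\nabla f(x_t)}e-Z^{-2}\alpha\ip e\xi\big|\le Z^{-4}/2.
\]
Then $\gamma<Z^{-4}$ confines $\ip e\xi$ to a fixed interval of length $6Z^{-2}/r$. By Lemma~\ref{lem:ball} and a union bound, all $J$ points $x$ are regular or flat with probability at least $0.99$. Assume this.

In the lazy mode, let $H_0$ be the Hessian at the point where $B_0$ was stored. Then $\|P_0H_0P_0-\rho B_0\|\le r$ for some $\rho$: use Theorem~\ref{thm:model} if that point was regular, and $\rho=0$ if it was flat. The current point is within distance $2rm$ of it. At a regular $x$, Theorem~\ref{thm:recal} with $\sigma=3rm$ thus gives $\|\gamma\hat B-T\|\le8rm=\Lambda r$. In the plain mode, $\|T\|\le2\kappa=\Lambda r$.

At a regular point, one of the scales satisfies $\gamma\ell\in[r,2r]$. Except with total probability $JZ^{-3}\le0.01$, Theorem~\ref{thm:solve} and Lemma~\ref{lem:step} therefore apply to all stalled iterations at regular points. The output is then correct with probability at least $0.9$.

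The number of calls to $\Dir$ is $O(J\sqrt\Lambda\log^2Z)$, plus at most $n\lceil J/m\rceil$ in the lazy mode. In total this is $O(\mathcal T\log^2Z)$. There are $O(J\log^2Z)$ other comparisons. Each call costs $O(n\log Z)$ classical or $O(\log^2Z)$ quantum queries. In the quantum case, some call fails with probability at most $0.01$.
\end{proof}

\section{Hardness of Linear Systems under Linear Measurements}\label{sec:linear}

We turn to the lower bound; notation local to Sections~\ref{sec:hv}--\ref{sec:upper} is no longer in force. A \emph{measurement} of a symmetric $d\times d$ matrix $A$ returns the exact value of an adaptively chosen linear functional of $A$, such as $y^\top Ay$. Fix the constants
\[
C_0=600,\qquad K=128(1+C_0^2),\qquad \delta=(2^{10}C_0^4K^3)^{-1/2},
\]
and a sufficiently large absolute constant $C_1\ge16K$. For an integer $m$ with $C_1\log d\le m\le d/C_1$, put
\[
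M=Km,\qquad \kappa_0=2C_0^2d^2/m^2,\qquad q=\lfloor d^2/(32M)\rfloor.
\]

\begin{problem}\label{prob}
Fix $\mathcal I\subseteq[M]$ with $|\mathcal I|\le m$. A deterministic player receives $A^{-1}e_i$ for all $i\in\mathcal I$ and makes at most $mq$ measurements. It then receives an independent uniform index $\iota\in[M]$, makes at most $q$ more measurements, and lists at most $q$ vectors. It wins if one of them is within distance $\delta$ of $A^{-1}e_\iota$.
\end{problem}

\begin{theorem}\label{thm:linear}
There is a distribution $\mathcal D$ on matrices with $I\preceq A\preceq\kappa_0I$ such that, for every $\mathcal I$, every player loses in Problem~\ref{prob} with probability at least $\delta^2/2$.
\end{theorem}

A player that almost always wins can solve most of the $M$ systems. This forces $\tr(\bar AA^{-1})$ to be small for any two matrices $A,\bar A$ that give the same transcript and on which the player succeeds. Such a set of matrices can be dilated with little loss of density, so it must have small probability.

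\subsection{The hard matrices}

Let $W=X^\top X$, where $X$ is a $(d+2m+1)\times d$ standard Gaussian matrix. Split $W$ into blocks after the first $M$ coordinates. Let $E=[e_1,\dots,e_M]$ and $S=W_{11}-W_{12}W_{22}^{-1}W_{21}=(E^\top W^{-1}E)^{-1}$. Call $W\succ0$ \emph{good} if
\begin{equation}\label{eq:good}
\|W\|\le C_0d,\quad\|W^{-1}\|\le\frac{C_0d}{m^2},\quad\|S\|\le C_0M,\quad\|S^{-1}\|\le\frac{C_0M}{m^2},\quad\tr W_{22}^{-1}\le\frac{C_0d}M.
\end{equation}
By Lemma~\ref{lem:wishart}, $W$ is good with probability at least $1/2$. Define
\[
A=\alpha DWD,\qquad D=\diag\big(\sqrt{M/d}\,I_M,\ I_{d-M}\big),\qquad \alpha=2C_0d/m^2,
\]
and let $\mathcal D$ be the law of $A$ given that $W$ is good. For good $W$ we have $\|A\|\le\alpha C_0d=\kappa_0$. Since $D^{-2}\preceq I+(d/M)EE^\top$, we also have
\[
\alpha\|A^{-1}\|=\|W^{-1/2}D^{-2}W^{-1/2}\|\le\|W^{-1}\|+(d/M)\|S^{-1}\|\le\alpha,
\]
so $A\succeq I$. Say that $Y\in\R^{d\times M}$ \emph{solves} $W$ if $W$ is good and $\|Y-A^{-1}E\|_F^2\le2\delta^2M$.

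\begin{lemma}\label{lem:trace}
Suppose that $Y$ solves $W$, that $\bar W$ is good, and that $\bar A=\alpha D\bar WD$ satisfies $\bar AY=AY$. Then $\tr(\bar WW^{-1})\le d^2/(64m)$.
\end{lemma}

\begin{proof}
Let $Y_*=A^{-1}E$. The Schur complement of $A$ is $S_A=\alpha(M/d)S$, so $\|S_A\|\le2C_0^2K^2$. Block inversion gives $A^{-1}=Y_*S_AY_*^\top+\diag(0,A_{22}^{-1})$. As $(\bar A-A)Y=0$, we may replace $Y_*$ by $Y_*-Y$ when taking the trace against $\bar A-A$. Therefore
\begin{align*}
\tr(\bar WW^{-1})&=d+\tr\big((\bar A-A)A^{-1}\big)
\le d+\kappa_0\|S_A\|\,\|Y_*-Y\|_F^2+\|\bar W\|\tr W_{22}^{-1}\\
&\le\frac{d^2}m\Big(\frac1K+8C_0^4K^3\delta^2+\frac{C_0^2}K\Big)=\frac{d^2}{64m}.\qedhere
\end{align*}
\end{proof}

\subsection{Dilating the posterior}

\begin{lemma}\label{lem:dilate}
Let $W$ have its unconditioned law. Suppose a deterministic procedure receives $A^{-1}e_i$ for $i\in\mathcal I$, makes at most $d^2/16$ measurements, and outputs $Y$. Then $Y$ solves $W$ with probability at most $\exp(-m^2/(32C_0^2))$.
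\end{lemma}

\begin{proof}
We first identify the posterior. The density of $W$ is proportional to $\det(W)^me^{-\tr W/2}$ on $W\succ0$. Let $\mathcal J=[d]\setminus\mathcal I$, and use the coordinates
\[
W_{\mathcal{JJ}},\qquad\Theta=W_{\mathcal{JJ}}^{-1}W_{\mathcal{JI}},\qquad\Sigma=W_{\mathcal{II}}-\Theta^\top W_{\mathcal{JJ}}\Theta.
\]
Then $dW=\det(W_{\mathcal{JJ}})^{|\mathcal I|}\,dW_{\mathcal{JJ}}\,d\Theta\,d\Sigma$ and $\det W=\det\Sigma\det W_{\mathcal{JJ}}$. Because $D$ is diagonal, the given columns of $A^{-1}$ carry the same information as $(\Theta,\Sigma)$. For fixed $(\Theta,\Sigma)$, the matrix $W$ is an injective affine function of $W_{\mathcal{JJ}}$. So, given these columns, $W$ has density proportional to $\det(W)^ke^{-\tr W/2}\one_{W\succ0}$ on an affine space of dimension at least $d^2/2-md$, where $k=m+|\mathcal I|\le2m$.

Each measurement is a linear functional determined by the past. By Fubini's theorem, conditioning on its value restricts the density to a slice and lowers the dimension by at most one. Let the procedure finally measure $\tr W$ and the $Md$ entries of $AY$. The posterior $\mathbb Q$ then has density proportional to $\det(W)^k\one_{W\succ0}$ on an affine space $\mathcal L$. Since $m\le M\le d/16$,
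\[
\dim\mathcal L\ge d^2/2-md-d^2/16-Md-1\ge d^2/4.
\]

Let $\mathcal S$ be the set of $W\in\mathcal L$ that $Y$ solves. If it is nonempty, fix $\bar W\in\mathcal S$ and put $t=1/\kappa_0$. The map $\Phi(W)=W+t(W-\bar W)$ preserves $\mathcal L$ and multiplies volume by $(1+t)^{\dim\mathcal L}\ge e^{td^2/8}$. For $W\in\mathcal S$, \eqref{eq:good} gives $t\bar W\preceq W/2$, so $\Phi(W)\succeq W-t\bar W\succ0$. By Lemma~\ref{lem:trace} and the inequality $\log(1-s)\ge-2s$ on $[0,1/2]$,
\[
\Big(\frac{\det\Phi(W)}{\det W}\Big)^k\ge\exp\big(-2kt\tr(\bar WW^{-1})\big)\ge e^{-td^2/16}.
\]
Hence $1\ge\mathbb Q(\Phi(\mathcal S))\ge e^{td^2/16}\,\mathbb Q(\mathcal S)$. Since $td^2/16=m^2/(32C_0^2)$, averaging over transcripts proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Suppose a player loses with probability less than $\delta^2/2$. Run its first phase once. From the resulting state, run its second phase for each of the $M$ indices. This takes at most $(m+M)q\le d^2/16$ measurements. By Markov's inequality, with probability at least $1/2$ over $\mathcal D$, at most $\delta^2M$ of these runs lose.

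Add the zero vector to each list, and let the $i$th column of $Y$ be a uniformly random member of the $i$th list. With probability at least $(q+1)^{-M}\ge d^{-2M}$, we pick a $\delta$-close vector from every winning list and zero from every losing list. As $\|A^{-1}e_i\|\le1$, we then have $\|Y-A^{-1}E\|_F^2\le2\delta^2M$. So, under the unconditioned law, $Y$ solves $W$ with probability at least $\frac14e^{-2Km\log d}$. By averaging, the same holds for some fixed outcome of our random choices. This contradicts Lemma~\ref{lem:dilate}, because $m\ge C_1\log d$ and $C_1$ is large.
\end{proof}

\section{Lower Bound for Finding Stationary Points}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that the following holds whenever $\kappa\ge C$ and $C\log n\le N\le e^{c\sqrt n}$. Suppose that, for every $f\in\mathcal F(n,\kappa,N)$, a randomized algorithm with access to exact values queries or outputs a point with $\|\nabla f\|\le1$ with probability at least $2/3$. Then its query budget is at least $c\,n\mathcal T$.
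\end{theorem}

Two values simulate one comparison, so the theorem also applies to comparisons. Its hypotheses force $n$ to be large.

\subsection{The hard function}

Take a complete binary tree with leaves $1,\dots,N_0$, where $N_0=2^L$. Let $d$ and $m=2^l$ be as in Section~\ref{sec:linear}, and assume
\begin{equation}\label{eq:m}
m\ge\min\{N_0,d^{2/3}\},\qquad\text{so that }\kappa_0\le2C_0^2m\text{ if }L>l.
\end{equation}
Divide the leaves into blocks of $m$ consecutive leaves, with a single block if $N_0\le m$. Each block draws a matrix from $\mathcal D$, and $A_j$ denotes the matrix of the block containing leaf $j$. Each leaf $j$ draws a uniform index $\iota_j\in[M]$. Each internal node $v$ draws a uniform unit vector $u_v\in\R^p$. All draws are independent. Put $y_j^*=A_j^{-1}e_{\iota_j}$, so that $\|y_j^*\|\le1$.

Fix a smooth nonincreasing $\omega$ with $\omega=1$ on $(-\infty,1]$, $\omega=0$ on $[2,\infty)$ and $|\omega'|\le2$. Fix a smooth convex $\phi$ with $\phi(t)=0$ for $t\le-1$ and $\phi(t)=t$ for $t\ge1$. Put $\beta(z)=\sqrt{1+\|z\|^2}$, and
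\[
R_i=16\big(2^{3i/4}+\kappa_02^{(i-l)/2}\one_{i>l}\big),\qquad\Gamma_0=0,\qquad\Gamma_i=2\Gamma_{i-1}+4R_i.
\]
By~\eqref{eq:m}, $\sum_{i\le L}R_i2^{-i}=O(1)$, and hence $\Gamma_i=O(2^i)$ for $i\le L$.

A node $v$ of height $i$ carries a function $F_v$ of $(y,z_1,\dots,z_i)\in\R^d\times(\R^p)^i$ and a point $x_v^*$. For a leaf, $x_j^*=y_j^*$ and
\begin{equation}\label{eq:leaf}
F_j(y)=\frac{\kappa_0}2\|y\|^2-\frac12\,\omega\Big(\frac{\|y\|}{8\kappa_0}\Big)y^\top(\kappa_0-A_j)y-\omega\Big(\frac{\|y\|}8\Big)\ip{e_{\iota_j}}y.
\end{equation}
For $\|y\|\le8$ this equals $\frac12y^\top A_jy-\ip{e_{\iota_j}}y$.

Now let $v$ have height $i\ge1$, left child $v0$ and right child $v1$. Write $x=(y,z_1,\dots,z_{i-1})$, $z=z_i$ and $s=\ip{u_v}z$. Define a \emph{valley}, a \emph{switch} and a \emph{gate} by
\begin{gather*}
\psi_v(z)=2\beta(s-R_i)+2\beta(z-su_v)-2R_i+1,\\
\chi_v(z)=\omega\big(8\|z-R_iu_v\|/R_i\big),\qquad a_v(x)=5\,\omega\big(2\|x-x_{v0}^*\|/\delta\big).
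\end{gather*}
Set $x_v^*=(x_{v1}^*,R_iu_v)$ and $F_v=(1-\chi_v)U_v+\chi_vV_v$, where
\begin{align*}
U_v&=F_{v0}(x)+\beta(z)-\phi\big(\beta(z)-\psi_v(z)+a_v(x)\big),\\
V_v&=F_{v1}(x)+\psi_v(z)-\Gamma_{i-1}-R_i.
\end{align*}
Let $F$ and $x^*$ be the function and the point at the root. Solving the left child opens the gate, which exposes the hidden valley near $z=0$. At the bottom of the valley, the switch replaces the left child by the right child in the same variables.

We record the properties of the valley, dropping subscripts.

\begin{lemma}\label{lem:valley}
Let $\mathcal C_v=\{z:\ip{u_v}z>\|z\|/4\}$.
\begin{enumerate}
\item[(a)] $\psi$ is convex and $3$-Lipschitz. It is minimized at $Ru$ and is $\frac12$-strongly convex within distance $1$ of that point. Also $\psi(0)\le4$ and $\beta-\psi\le3R$.
\item[(b)] If $\|z-Ru\|\le R/4$, then $z\in\mathcal C_v$ and $\beta(z)-\psi(z)\ge1$.
\item[(c)] If $z\notin\mathcal C_v$, then $\chi(z)=0$ and $\beta(z)-\psi(z)\le-1$.
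\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $\|\nabla\beta\|\le1$, $\nabla^2\beta\succeq\beta^{-3}I$ and $\beta(R)\le R+\frac12$. The last claim follows from $\psi\ge2\|z-Ru\|-2R+1$ and $\beta\le1+R+\|z-Ru\|$. In (b), we have $s\ge3R/4$, $\|z\|\le5R/4$ and $\psi\le5-R\le0$. In (c), $\chi(z)=0$ by (b). With $z_\perp=z-su$, the bounds $\beta(s-R)\ge R-s$ and $\beta(z)\le\beta(z_\perp)+|s|$ give $\psi-\beta\ge1+\|z_\perp\|-2s-|s|$. This is at least $1$ if $s\le0$. It is also at least $1$ if $0<s\le\|z\|/4$, since then $\|z_\perp\|\ge3s$.
\end{proof}

Two consequences will be used repeatedly. First, by (b), on the support of $\chi_v$ we have
\begin{equation}\label{eq:E}
F_v=F_{v0}(x)-a_v(x)+\psi_v(z)+\chi_v(z)\mathcal E_v(x),\qquad\mathcal E_v:=F_{v1}-F_{v0}+a_v-\Gamma_{i-1}-R_i,
\end{equation}
and $V_v-U_v=\mathcal E_v$ there. Second, within distance $1$ of $x_v^*$, all switches on the rightmost path from $v$ equal $1$. There $F_v$ is \emph{separable}: up to a constant, it is the quadratic of the last leaf plus one valley in each $z_k$. In particular,
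\begin{equation}\label{eq:local}
\ip{\nabla F_v(X)}{X-x_v^*}\ge\tfrac12\|X-x_v^*\|^2\qquad\text{if }\|X-x_v^*\|\le1.
\end{equation}

\subsection{Gap, smoothness and stationary points}

\begin{lemma}\label{lem:size}
We have $F(0)-\inf F=O(N_0)$. For every node $v$, $\|\nabla F_v\|\ge1$ wherever $\|y\|>2$. For an internal node of height $i$, $\mathcal E_v\le0$ wherever $\|y\|\le2$, and $\sup|\mathcal E_v|\le\Sigma_i$ for some $\Sigma_i=O(2^i+\kappa_0^3\one_{i>l})$.
\end{lemma}

\begin{proof}
Unrolling the recursion gives $F_v=\bar F_v+\sum_{k\le i}\beta(z_k)-G_v$. Here $\bar F_v$ is a convex combination of the leaf functions below $v$, with weights independent of $y$. The term $G_v$ is zero at leaves and satisfies
\[
G_v=(1-\chi)\big(G_{v0}+\phi(\beta-\psi+a)\big)+\chi\big(G_{v1}+\beta-\psi+\Gamma_{i-1}+R_i\big).
\]
By Lemma~\ref{lem:valley} and induction, $0\le G_v\le\Gamma_i$. Since $F_j(0)=0$ and $F_j\ge\|y\|^2/2-\|y\|\ge-1/2$, the gap is at most $\Gamma_L+1/2$.

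For $\|y\|>2$ all gates vanish, so $G_v$ does not depend on $y$ there. The first two terms of~\eqref{eq:leaf} together have radial derivative at least $\|y\|$. The radial derivative of the last term has absolute value at most $1$ for $\|y\|\le8$, and at most $5$ everywhere. So every leaf function, and hence $F_v$, has radial derivative at least $1$ in $y$ when $\|y\|>2$.

Two leaf functions below $v$ differ by at most $4+2\kappa_0\one_{i>l}\le R_i-5$ when $\|y\|\le2$, and by $O(1+\kappa_0^3\one_{i>l})$ everywhere. Together with $|G_{v1}-G_{v0}|\le\Gamma_{i-1}$ and $0\le a_v\le5$, this gives both claims about $\mathcal E_v$.
\end{proof}

\begin{lemma}\label{lem:smooth}
$F$ has $O(\kappa_0)$-Lipschitz gradient and $O(1)$-Lipschitz Hessian.
\end{lemma}

\begin{proof}
Let $|F|_j$ be the supremum of the absolute $j$th derivative of $F$ along unit-speed lines. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal. So it suffices to show $|F|_k=O(\kappa_0^{3-k})$ for $k\in\{2,3\}$. For a sum of functions of disjoint groups of variables, $|\cdot|_k$ is at most the largest value among the summands, because $k\ge2$.

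The second term of~\eqref{eq:leaf} is $\kappa_0^3$ times a function of $y/\kappa_0$ with bounded derivatives. The derivatives of $\beta,\psi_v,a_v,\phi$ of orders one to three are $O(1)$. Hence some $b_0=O(\kappa_0^{3-k})$ bounds $|\cdot|_k$ for all leaf functions and for all $\psi_v$, $a_v$ and $\beta-\phi(\beta-\psi_v)$. We can choose $b_0$ so that it also bounds the $k$th derivative of every $U_v$ on the set $\|x-x_{v0}^*\|<1$, since $F_{v0}$ is separable there.

Suppose $b_{i-1}\ge b_0$ bounds $|F_{v0}|_k$ and $|F_{v1}|_k$. The function $V_v$ is a function of $x$ plus a function of $z$. The same is true of $U_v$ where $\|x-x_{v0}^*\|>\delta$. Thus $|U_v|_k,|V_v|_k\le b_{i-1}$. Also $|\mathcal E_v|_k\le3b_{i-1}$, so the Landau--Kolmogorov inequality, applied on lines, gives
\[
|\mathcal E_v|_{k-j}=O\big(\Sigma_i^{j/k}b_{i-1}^{1-j/k}\big)\qquad(1\le j\le k).
\]
Since $|\chi_v|_j=O(R_i^{-j})$, the Leibniz rule gives, for an absolute constant $C'\ge1$,
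\[
|F_v|_k\le b_{i-1}+C'\sum_{j=1}^kR_i^{-j}\Sigma_i^{j/k}b_{i-1}^{1-j/k}\le\Big(b_{i-1}^{1/k}+C'\Sigma_i^{1/k}/R_i\Big)^k=:b_i.
\]
Finally, $\Sigma_i^{1/k}/R_i=O(2^{-i/4}+\kappa_0^{(3-k)/k}2^{-(i-l)/2}\one_{i>l})$. Summing over $i$ gives $b_L=O(\kappa_0^{3-k})$.
\end{proof}

\begin{lemma}\label{lem:stat}
If $\|\nabla F_v(X)\|<\delta/4$, then $\|X-x_v^*\|<\delta/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:size}, $\|y\|\le2$. For a leaf, the claim follows from $A_j\succeq I$. For an internal node we use induction, writing $X=(x,z)$.

Suppose $\chi(z)>0$. Differentiate~\eqref{eq:E} in $z$, radially away from $Ru$. The term $\chi\mathcal E$ contributes a nonnegative amount because $\mathcal E\le0$. The term $\psi$ contributes at least $\frac12\min\{\|z-Ru\|,1\}$. Hence $\|z-Ru\|<\delta/2$. Then $\chi=1$ near $z$, so $\nabla_xF_v=\nabla F_{v1}$, and $\|x-x_{v1}^*\|<\delta/2$ by induction. Thus $\|X-x_v^*\|\le1$, and~\eqref{eq:local} gives the claim.

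Suppose $\chi(z)=0$; we derive a contradiction. As $\chi\ge0$, we have $\nabla\chi(z)=0$. With $\theta=\phi'(\beta-\psi+a)\in[0,1]$, this gives
\[
\nabla_xF_v=\nabla F_{v0}-\theta\nabla a,\qquad\nabla_zF_v=(1-\theta)\nabla\beta+\theta\nabla\psi.
\]
If $\|x-x_{v0}^*\|\ge\delta$, then $\nabla a=0$, which contradicts the induction hypothesis. If $\delta/2\le\|x-x_{v0}^*\|\le\delta$, then~\eqref{eq:local} gives $\|\nabla_xF_v\|\ge\delta/4$, because $a$ is radially nonincreasing about $x_{v0}^*$. So $\|x-x_{v0}^*\|<\delta/2$ and $a(x)=5$.

If $\theta=1$, then $\|\nabla_zF_v\|=\|\nabla\psi\|\ge1/2$, because $\|z-Ru\|\ge1$. If $\theta<1$, then $\beta-\psi+5<1$, and so $\psi(z)-\psi(0)>\beta(z)$. Convexity gives $\ip{\nabla\psi}z\ge\|z\|$. The Lipschitz bound gives $3\|z\|>\beta(z)$, so $z\ne0$ and $\ip{\nabla\beta}z=\|z\|^2/\beta(z)\ge\|z\|/3$. Hence $\|\nabla_zF_v\|\ge1/3$. Both cases contradict the hypothesis.
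\end{proof}

\subsection{Later systems stay hidden}

Number the internal nodes $1,\dots,N_0-1$ so that node $k$ is the lowest common ancestor of leaves $k$ and $k+1$. Write $u_k$ and $\mathcal C_k$ for its vector and cone, and $i(k)$ for its height.

Define $F^{(j)}$ by the same recursion as $F$, except that each node $v$ numbered $k\ge j$ uses $F_{v0}(x)+\beta(z)$ and discards its right subtree. This discards all leaves after $j$. The value $F^{(j)}(X)$ is therefore determined by $X$ together with
\begin{equation}\label{eq:data}
(u_k,y_k^*)_{k<j}\qquad\text{and}\qquad(\iota_k,\ y^\top A_ky)_{k\le j}.
\end{equation}

\begin{lemma}\label{lem:hide}
If $\|y-y_j^*\|\ge\delta$ and $z_{i(k)}\notin\mathcal C_k$ for all $k\ge j$, then $F(X)=F^{(j)}(X)$.
\end{lemma}

\begin{proof}
Let $v$ be a node numbered $k\ge j$ that does not lie in a discarded subtree. By Lemma~\ref{lem:valley}(c), it suffices to show that its gate vanishes at $X$. If $k=j$, this holds because the $y$-component of $x_{v0}^*$ is $y_j^*$.

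Let $k>j$. The leftmost leaf below $v$ is not discarded, so its number is at most $j$. The last leaf below $v0$ is $k$. Hence $v0$ is internal, and the parent of leaf $k$ is node $k-1$, which lies on the rightmost path from $v0$. So the $z_1$-component of $x_{v0}^*$ is $R_1u_{k-1}$. Since $k-1\ge j$, we have $z_1\notin\mathcal C_{k-1}$. Lemma~\ref{lem:valley}(b) gives $\|z_1-R_1u_{k-1}\|>R_1/4>\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Parameters.} Let $f(X)=\frac8{\delta\tau}F(\tau X)$ for a small absolute constant $\tau>0$. By Lemmas~\ref{lem:size} and~\ref{lem:smooth}, $f$ has $1$-Lipschitz Hessian, $C_2\kappa_0$-Lipschitz gradient and gap at most $C_2N_0$, for an absolute constant $C_2\ge1$. By Lemma~\ref{lem:stat}, $\|\nabla f(X)\|\le1$ implies $\|\tau X-x^*\|<\delta/2$.

Let $N_0=2^L$ be the largest power of two not exceeding $N/C_2$. Put $p=\lfloor n/(2L)\rfloor$ and $d=n-Lp\ge n/2$. Let $m$ be the least power of two that satisfies~\eqref{eq:m} and $C_2\kappa_0\le\kappa$. Then
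\begin{equation}\label{eq:mfinal}
m=\Theta\big(\max\{n/\sqrt\kappa,\ \min\{N,n^{2/3}\}\}\big).
\end{equation}
For large $C$, the hypotheses give $C_1\log d\le m\le d/C_1$. So the construction applies and $f\in\mathcal F(n,\kappa,N)$.

Query the algorithm's output, and repeat the whole algorithm a constant number of times. We obtain an algorithm that makes $Q$ value queries to $F$, one of which is within $\delta/2$ of $x^*$ with probability at least $1-\delta^2/8$. It suffices to show $Q=\Omega(qN_0)$, since $qN_0=\Theta(n^2N/m)=\Theta(n\mathcal T)$ by~\eqref{eq:mfinal}. We may assume $Q\le n^2N_0$.

\emph{A staged game.} Run the algorithm against the following oracle, starting in stage $1$. A query submitted in stage $j$ is a \emph{hit} if $\|y-y_j^*\|<\delta$. If it is not a hit, it is answered by $F^{(j)}$. A hit completes the stage, and the same query is resubmitted in stage $j+1$. The game is \emph{finished} when stage $N_0$ is completed. There are at most $Q+N_0$ submissions.

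A submission in stage $j$ is \emph{lucky} if $z_{i(k)}\in\mathcal C_k$ for some $k\ge j$. The game has not yet used these vectors $u_k$, so they are still uniform given the history. By Lemma~\ref{lem:ball}, some submission is lucky with probability at most $(Q+N_0)N_0e^{-p/32}$. This is at most $\delta^2/8$, because $N_0\le e^{c\sqrt n}$ and $p\ge\sqrt n/(4c)-1$, with $c$ small and $n$ large.

If no submission is lucky, Lemma~\ref{lem:hide} shows that all answers agree with $F$. A query within $\delta/2$ of $x^*$ has $z_1\in\mathcal C_{N_0-1}$, so it can then be submitted only in stage $N_0$, where it is a hit. Hence the game is finished with probability at least $1-\delta^2/4$.

\emph{The cost of a stage.} Call leaf $j$ \emph{cheap} if stage $j$ is completed within $q$ submissions and the earlier stages of its block take at most $mq$ submissions in total. Fix all randomness, including that of the algorithm, except $\iota_j$ and the matrix $A=A_j$ of this block. Let $\mathcal I$ consist of the indices $\iota_k$ of the earlier leaves in the block.

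We build a player for Problem~\ref{prob}. It knows $y_k^*$ for all $k<j$, so it recognizes hits before stage $j$. By~\eqref{eq:data}, it simulates the stages of earlier blocks for free, and the earlier stages of this block with one measurement per submission. It gives up if that would exceed $mq$ measurements or if stage $j$ is never reached. It then receives $\iota_j$, answers up to $q$ submissions by $F^{(j)}$, and lists their $y$-components. These submissions agree with the game up to and including the first hit. So the player wins whenever leaf $j$ is cheap. By Theorem~\ref{thm:linear}, the expected number of leaves that are not cheap is at least $\delta^2N_0/2$.

In a finished game, at most $(Q+N_0)/q$ stages take more than $q$ submissions. At most $(Q+N_0)/(mq)$ blocks, each with at most $m$ leaves, take more than $mq$ submissions. All other leaves are cheap. Therefore
\[
\frac{\delta^2}2N_0\le\frac{2(Q+N_0)}q+\frac{\delta^2}4N_0,
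\]
which gives $Q\ge(\delta^2q/8-1)N_0$. This is $\Omega(qN_0)$, since $q\ge\lfloor d/2\rfloor$ is large.
\end{proof}

\appendix
\section{Auxiliary Lemmas}

\subsection{Gradient directions}\label{app:dir}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
Let $\gamma_0\le\gamma$ be the given bound, and put $\tau=\alpha\gamma_0/(4n^{3/2})$. With step $\tau/\kappa$, the test~\eqref{eq:sign} has error at most $\tau$ whenever $\|v\|^2\le2$. Test each $e_i$, and flip coordinates so that $g_i\ge-\tau$ for all $i$. A running maximum, using tests along $e_i-e_j$, finds $k$ with $g_k\ge\max_ig_i-n\tau>0$.

For each $i\ne k$, the function $a\mapsto ag_k-g_i$ is at most $\tau$ at $a=0$ and at least $-n\tau$ at $a=1$. So $s$ bisection steps, with tests along $ae_k-e_i$, give $a_i$ with $|a_ig_k-g_i|\le2^{-s}\gamma+n\tau$. Take $s=\lceil\log_2(4\sqrt n/\alpha)\rceil$ and $a_k=1$. Then $\|g_ka-g\|\le\alpha\gamma/2$, and hence $a/\|a\|$ is within $\alpha$ of $g/\gamma$.

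For the quantum bound we use \cite[Theorem~4.2]{Tao26}, in the form quoted in \cite[Theorem~4]{WZTZL26}. If $f$ has Lipschitz gradient and a lower bound on $\gamma$ is given, then $O(\log(n/\alpha'))$ quantum comparisons yield a unit vector within $\alpha'$ of $g/\gamma$ with probability at least $8/15-2\alpha'$. Take $\alpha'=\alpha/200$, so that this probability exceeds $0.52$, and repeat $O(\log(1/p))$ times. Return an output that is within $2\alpha'$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, with probability at least $1-p$ a majority of the outputs are accurate. In that case the returned vector has error at most $3\alpha'$.
\end{proof}

\subsection{Random vectors and Wishart matrices}

\begin{lemma}\label{lem:ball}
Let $e\in\R^k$ be a unit vector. If $\xi$ is uniform in the unit ball, then $\ip e\xi$ has density at most $\sqrt k$. If $u$ is uniform on the unit sphere, then $\Pr[\ip eu>1/4]\le\exp(-k/32)$.
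\end{lemma}

\begin{proof}
The density is largest at zero, where it equals $\Gamma(\frac k2+1)/(\sqrt\pi\,\Gamma(\frac{k+1}2))\le\sqrt{(k+1)/(2\pi)}$. The second claim is the cap bound $\Pr[\ip eu\ge t]\le\exp(-kt^2/2)$ of \cite[Lemma~2.2]{Ball97}.
\end{proof}

\begin{lemma}\label{lem:wishart}
The matrix $W$ of Section~\ref{sec:linear} has density proportional to $\det(W)^me^{-\tr W/2}$ on $W\succ0$, and it satisfies~\eqref{eq:good} with probability at least $1/2$.
\end{lemma}

\begin{proof}
The density is \cite[Theorem~3.2.1]{Muir82}. By \cite[Theorem~3.2.10]{Muir82}, $S$ is distributed as the Gram matrix of an $(M+2m+1)\times M$ standard Gaussian matrix. For an $a\times b$ standard Gaussian matrix $X$ with $a-2\ge b\ge2$, \cite[Propositions~10.1 and~10.2]{HMT11} give
\[
\E\|X\|\le\sqrt a+\sqrt b,\qquad\E\|X^\dagger\|\le\frac{e\sqrt a}{a-b},\qquad\E\|X^\dagger\|_F^2=\frac b{a-b-1}.
\]
Apply the first two bounds to the factors of $W$ and $S$, for which $a\le2b$ and $a-b>2m$. The third gives $\E\tr W_{22}^{-1}=(d-M)/(M+2m)\le d/M$. By Markov's inequality, each of the five conditions in~\eqref{eq:good} fails with probability at most $1/10$.
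\end{proof}

\end{document}
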